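# Geometric Noise over a Range of Risk Constraints: An Integral Test and the Single-Stage Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory for benefit-risk dynamic treatment regimens (Liu, Wang, Fu and Zeng, 2024) assumes that little probability lies near the optimal decision boundary, simultaneously for all risk constraints in an interval. Its best rate, $n^{-1/3}$, is approached as the exponent $\alpha$ in this assumption grows. We determine how strong such an assumption can be. Let the features lie in a compact subset of $\mathbb R^d$, $d\ge2$, and let the benefit-to-risk ratio have a continuous density. A bound of order $\omega(r)$ on the mass within distance $r$ of the boundary can hold over an interval of constraints if and only if $\int_0^1\{r/\omega(r)\}^{1/(d-1)}dr<\infty$. If the integral diverges, the bound fails at almost every constraint, in every model. Hence $\alpha<1$ at each stage, and the exponent of the published rate is below $1/5$.

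For one stage with bounded outcomes and known assignment probabilities, we then find the minimax rate of regret plus excess risk, up to constant factors, for every $\omega$ that passes the test, provided the constant in the bound is large enough. The rate is $n^{-\alpha/(1+\alpha)}$ for $\omega(r)=r^{\alpha d}$. No such $\omega$ yields $\{(\log n)^d/n\}^{1/2}$, and some such $\omega$ yields $\{(\log n)^d(\log\log n)^\beta/n\}^{1/2}$ exactly when $\beta>d-1$.

**Keywords:** Benefit-risk tradeoff, Dynamic treatment regimens, Geometric noise, Minimax rate, Brunn–Minkowski inequality.

## 1. Introduction

A treatment that works better is often more toxic, so it is natural to maximize the expected reward subject to a limit on the expected risk. Wang, Fu and Zeng (2018) adapted outcome weighted learning (Zhao et al., 2012) to this problem. Liu et al. (2024) extended the method to several stages and proved non-asymptotic error bounds.

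Their analysis uses a version of the geometric noise condition of Steinwart and Scovel (2007): the mass within distance $r$ of the optimal decision boundary is $O(r^{\alpha d})$. Because the risk is estimated, they impose this condition on the boundaries for a whole interval of risk constraints (their Assumption 5). With their choice of tuning parameters, a stage with exponent $\alpha$ contributes a regret of order

$$n^{-\alpha/\{3\alpha+2+(2-\nu)(1+\theta)\}},\qquad 0<\nu<2,\ \theta>0. \tag{1}$$

This approaches $n^{-1/3}$ as $\alpha\to\infty$. For a single boundary any $\alpha$ is possible, since the density may vanish there. But as the constraint varies, the boundary must sweep through a positive fraction of the patients while remaining in a thinly populated region. It is not clear that this can be done.

Related work on geometric noise concerns one boundary. For their weighted condition, Steinwart and Scovel (2007) obtain rates close to $n^{-\alpha/(2\alpha+1)}$ when no other noise condition is imposed. Z. Wang (2026) gives a general theory for unconstrained outcome weighted learning. Blaschzyk and Steinwart (2018) improve classification rates for rectifiable boundaries, and García and Petersen (2025) prove minimax lower bounds for regular boundaries with noiseless labels. For deterministic labels the condition is also known as probabilistic Lipschitzness (Urner and Ben-David, 2013). Under budget constraints, Sakaguchi (2021) obtains root-$n$ bounds within classes of finite VC dimension. The closest precedent that we know for a limit caused by uniformity is in ranking: Tsybakov's margin condition, imposed at all thresholds, cannot have exponent above one (Clémençon and Robbiano, 2011). That condition involves no geometry.

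We make two contributions. First, we characterize the noise bounds that can hold over a range of constraints by an integral test, and we find the best constant up to a factor depending on $d$. In dimension $d\ge2$, the possible exponents are exactly $\alpha<1$. So the regime in which (1) approaches $n^{-1/3}$ is empty, and its exponent is always below $1/5$.

Second, for the single-stage problem we find the minimax rate under every bound that passes the test, with no logarithmic gap, once the constant in the bound is large enough. For powers of $r$, the optimal exponent is more than twice the one in (1). Over all bounds, the limit of improvement is $\{(\log n)^d/n\}^{1/2}$, up to a power of $\log\log n$ whose threshold we identify.

Several ideas are borrowed. Applying the Brunn–Minkowski inequality along a hierarchy of separated sets follows Bădoiu et al. (2006). Our example is Lebesgue's space-filling order on a Cantor set of positive volume, in the tradition of Whitney (1935) and Besicovitch and Schoenberg (1961). The estimator is a dyadic tree with a spatially adaptive penalty, as in Scott and Nowak (2006), though with a different penalty. The statistical lower bound uses Assouad's method (Tsybakov, 2009).

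Section 2 sets up the problem and defines the estimators. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2. Method

### 2.1 Treatment rules under a risk constraint

We observe $n$ independent copies of $(H,A,Y,R)$. The features $H$ lie in a compact set $\mathcal H\subset[0,1]^d$, with $d\ge2$ throughout. The treatment $A\in\{-1,1\}$ has known assignment probabilities $p(a|h)\ge c_1$, where $0<c_1\le1/2$. The reward $Y$ and the risk $R$ lie in $[0,1]$. For $X\in\{Y,R\}$, fix a Borel version $m_X(h,a)$ of $E[X\mid H=h,A=a]$, and put $\delta_X(h)=m_X(h,1)-m_X(h,-1)$. A *model* consists of these objects and satisfies the following condition, which is taken from Liu et al. (2024).

**Assumption 1.** $P(\delta_Y(H)\delta_R(H)=0)=0$, and the ratio $\rho(H)=\delta_Y(H)/\delta_R(H)$ has a continuous density.

A rule $D:[0,1]^d\to[0,1]$ gives the probability of assigning treatment $1$. Its value and risk are
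$$\mathcal V(D)=E[m_Y(H,-1)+D(H)\delta_Y(H)],\qquad \mathcal R(D)=E[m_R(H,-1)+D(H)\delta_R(H)].$$

Let $\tau_{\min}=E\min_a m_R(H,a)$, and let $\mu$ be the measure $|\delta_R|\,dP$ on $\mathcal H$, so that $\mu\le P$. The rule $\mathbb I(\delta_Y-\lambda\delta_R>0)$ has risk
$$\Gamma(\lambda)=\tau_{\min}+\mu(\rho>\lambda),$$
which is continuous and nonincreasing in $\lambda$. Put $\tau_{\max}=\Gamma(0)$. For $\tau\in(\tau_{\min},\tau_{\max})$, let $\lambda_\tau>0$ be the smallest solution of $\Gamma(\lambda)=\tau$, and set
$$g_\tau=\delta_Y-\lambda_\tau\delta_R,\qquad D_\tau=\mathbb I(g_\tau>0).$$
Every rule satisfies
$$\mathcal V(D_\tau)-\mathcal V(D)+\lambda_\tau\{\mathcal R(D)-\tau\}=E\big[|g_\tau|\,|D-D_\tau|\big], \tag{2}$$
because both sides equal $E[(D_\tau-D)g_\tau]$. Thus $D_\tau$ is optimal under the constraint $\mathcal R(D)\le\tau$. We measure error by
$$\mathcal L(D)=\{\mathcal V(D_\tau)-\mathcal V(D)\}_++\{\mathcal R(D)-\tau\}_+ .$$

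### 2.2 Noise profiles

Distances are in the maximum norm, and $|\cdot|$ applied to a set denotes Lebesgue measure. The distance to the decision boundary is
$$\Delta_\tau(h)=\inf\{\|h-h'\|:h'\in\mathcal H,\ g_\tau(h)g_\tau(h')\le0\}.$$
A *profile* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(0+)=0$ and $\omega=1$ on $[1,\infty)$. The noise condition at the constraint $\tau$ is
$$P(\Delta_\tau(H)\le r)\le K\omega(r)\quad\text{for all }r>0. \tag{3}$$

**Remark 1.** Liu et al. (2024) require $E\exp(-\Delta^2/s)\le Ks^{\alpha d/2}$ for all $s>0$. Up to the value of $K$, this is (3) with $\omega(r)=\min(r^{\alpha d},1)$: take $s=r^2$ in one direction and integrate the tail in the other. Their distance is Euclidean and also counts changes in the sign of $\delta_Y$. Up to $K$, this can only strengthen the assumption, and it has no effect in our examples, where $\delta_Y>0$.

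Conventions about ties and null sets are also immaterial. When we use (3), we only compare points with strictly opposite signs of $g_\tau$, which can be taken outside any given null set. Our examples satisfy (3) with ties counted.

At stage $t$ of a multistage problem, their Assumption 5 is this condition for $(H_t,A_t,Q_t,R_t)$ after rescaling, where $Q_t$ is their bounded pseudo-outcome.

For $k\ge0$, write
$$\omega_k=\omega(2^{-k}),\qquad u_k=2^{kd}\omega_k,\qquad b_k=u_k^{-1/(d-1)},\qquad S=\sum_{k\ge0}b_k,\qquad U_J=\sum_{k=0}^Ju_k .$$
Note that $u_0=b_0=1$. We call $\omega$ *admissible* if
$$\int_0^1\Big\{\frac r{\omega(r)}\Big\}^{1/(d-1)}dr<\infty .$$
Splitting the integral at the points $2^{-k}$ shows that this is equivalent to $S<\infty$.

### 2.3 Estimating the rule from data

Fix a target $\tau$ and a window $W=[\tau-\delta_0,\tau+\delta_0]\subset(0,1)$ with $\delta_0>0$. Let $\mathbb P_n$ be the empirical measure, and put
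$$\widehat{\mathcal V}(D)=\mathbb P_n\Big[Y\,\frac{D(H)\mathbb I(A=1)+\{1-D(H)\}\mathbb I(A=-1)}{p(A|H)}\Big].$$
Define $\widehat{\mathcal R}$ in the same way with $R$ in place of $Y$.

The dyadic cubes of level $k$ have side $2^{-k}$ and partition $[0,1]^d$. A *tree* $\mathcal T$ is the family of all cubes produced by repeatedly splitting cubes into their $2^d$ children, starting from and including $[0,1]^d$. A *tree rule* equals $0$ or $1$ on each leaf. Define
$$\operatorname{cost}(\mathcal T)=\sum_{Q\in\mathcal T}\frac{P(H\in Q)}{|Q|},$$
and let $\widehat{\operatorname{cost}}$ be its empirical version. With $\kappa=1+1/\delta_0$, let $\widehat D_J$ maximize
$$\widehat{\mathcal V}(D)-\kappa\{\widehat{\mathcal R}(D)-\tau\}_+-\frac{2(1+\kappa)}{c_1}\,2^{-Jd}\,\widehat{\operatorname{cost}}(\mathcal T) \tag{4}$$
over trees of depth at most $J$ and their rules.

A second estimator, $\widetilde D$, chooses $J$ from the data and enforces the constraint.

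1. On the first $\lfloor n/2\rfloor$ observations, compute $\widehat D_J$ for $0\le J\le\log_2n$.
2. Add to this list all $\{0,1\}$-valued rules that are constant on cubes of level $J_0$, where $J_0$ is the largest integer with $2^{J_0d}\le\log_2n$.
3. On the remaining observations, maximize $\widehat{\mathcal V}$ over convex combinations of the listed rules, subject to $\widehat{\mathcal R}\le\tau-e_n$, where $e_n=c_1^{-1}\{\log(8n^2)/n\}^{1/2}$. If no combination is feasible, return any rule.

## 3. Theoretical Properties

The first result decides which noise conditions can hold.

**Theorem 2.** *Let $d\ge2$ and let $\omega$ be a profile.*

*(a) In every model, the set of $\tau\in(\tau_{\min},\tau_{\max})$ at which (3) holds with constant $K$ has outer Lebesgue measure at most $2^{3d+4}KS^{1-d}$. In particular, if $\omega$ is not admissible, then for almost every $\tau$ condition (3) fails for all $K$.*

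*(b) If $\omega$ is admissible, there is a model with $(\tau_{\min},\tau_{\max})=(0,1)$ in which (3) holds at every $\tau\in(0,1)$ with $K=d\,2^{5d}S^{d-1}$. Its features have a bounded density, and $m_Y,m_R$ are continuous on $\mathcal H$.*

The profile $r^{\alpha d}$ is admissible exactly when $\alpha<1$. Near the endpoint, a profile equal to $r^d\log^\gamma(1/r)$ for small $r$ is admissible exactly when $\gamma>d-1$. By Remark 1, every stage of dimension at least two in the theory of Liu et al. (2024) has $\alpha<1$, so the exponent in (1) is below $1/5$. Dropping uniformity over an interval does not remove the obstruction, since an exponent $\alpha\ge1$ can occur only on a null set of constraints.

The example in part (b) is supported on a Cantor set. More regular features allow much less.

**Proposition 3.** *Suppose that $H$ has a density that is positive and continuous on an open set of probability one. If (3) holds throughout an interval of constraints, then $\liminf_{r\to0}\omega(r)/r>0$. In particular, $\alpha\le1/d$.*

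For example, the baseline features in the main simulations of Liu et al. (2024) are uniform on $[0,1]^8$. For such features the exponent in (1) is below $1/19$.

We next find the best possible rate for one stage. Let $\mathcal P(\omega,K)$ be the class of models in which $W\subset(\tau_{\min},\tau_{\max})$ and (3) holds at every constraint in $W$. By Theorem 2, this class is empty unless $\omega$ is admissible and $K\ge2^{-3d-3}\delta_0S^{d-1}$. Define
$$\epsilon_n=\min_{J\ge0}\Big\{\frac{2^{Jd}}n+\frac{U_J}{2^{Jd}}\Big\}. \tag{5}$$

**Theorem 4.** *Let $\omega$ be admissible and let $K\ge C_dS^{d-1}$, where $C_d$ is a sufficiently large constant depending only on $d$. There are constants $c,C>0$ depending only on $(d,K,c_1,\tau,\delta_0)$ such that the following hold for all sufficiently large $n$.*

*(a) With the infimum taken over all estimators,*
$$c\,\epsilon_n\le\inf_{\widehat D}\ \sup_{\mathcal P(\omega,K)}E\,\mathcal L(\widehat D)\le C\epsilon_n .$$
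*The upper bound is attained by $\widehat D_J$ with $J$ minimizing (5). The lower bound holds even if the law of $H$ and the function $m_R$ are known.*

*(b) The estimator $\widetilde D$, which uses neither $\omega$ nor $K$, satisfies*
$$E\,\mathcal L(\widetilde D)\le C\epsilon_n\qquad\text{and}\qquad P\{\mathcal R(\widetilde D)\le\tau\}\ge1-1/n$$
*in every model of $\mathcal P(\omega,K)$.*

The requirement on $K$ is within a factor depending on $(d,\delta_0)$ of what is needed for the class to be nonempty. Combining (5) with the integral test gives the limit of improvement.

**Corollary 5.**

*(a) For $\omega(r)=\min(r^{\alpha d},1)$ with $0<\alpha<1$, we have $\epsilon_n\asymp n^{-\alpha/(1+\alpha)}$.*

*(b) For every admissible profile, $\epsilon_n\big/\{(\log n)^d/n\}^{1/2}\to\infty$.*

*(c) An admissible profile with*
$$\epsilon_n=O\Big(\Big\{\frac{(\log n)^d(\log\log n)^\beta}{n}\Big\}^{1/2}\Big)$$
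*exists if and only if $\beta>d-1$.*

Thus the cube-root rate is attainable for one stage precisely when $1/2\le\alpha<1$. The root-$n$ rate is not attainable under any admissible profile.

**Remark 6.** Steinwart and Scovel (2007) weight the mass near the boundary by the strength of the signal. The analogue here is
$$E[|g_\tau|\,\mathbb I(\Delta_\tau\le r)]\le Kr^{\alpha d}.$$
This only moves the limit on $\alpha$ from one to two. Such a bound with $\alpha\ge2$ fails at almost every constraint, while every $\alpha<2$ is possible over an interval. The proof is in Section A.2.

## 4. Discussion

Requiring geometric noise to be small for a continuum of optimal rules restricts the model in a way that has no counterpart for one rule. The restriction is an integral test, and it fixes the best rate that this type of assumption can deliver. The factor $(\log n)^{d/2}$ comes from the range of constraints. Indeed, the bound (10) below uses (3) only at $\tau$, and it gives $O(n^{-1/2})$ if $\sum_ku_k<\infty$. By Theorem 2, such profiles occur only at a null set of constraints.

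Our results have three limitations.

- Theorem 2(a) and Proposition 3 apply at every stage, but the matching rates are for one stage. We do not use or analyze the backward reduction of Liu et al. (2024).
- We make no claim about the cost of maximizing (4), or about whether a kernel estimator attains $\epsilon_n$.
- The lower bound is a worst case over $\mathcal P(\omega,K)$. Faster rates may hold under further assumptions, such as smoothness of the boundary.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

#### A.1.1 A packing inequality

We use the Brunn–Minkowski inequality: for nonempty compact $E,E'\subset\mathbb R^d$,
$$|E+E'|^{1/d}\ge|E|^{1/d}+|E'|^{1/d}$$
(see Gardner, 2002).

**Lemma 7.** *Let $1\le N_0\le\dots\le N_m$ be powers of two. Suppose that a finite subset of $[0,1]^d$ is partitioned, at each level $k\le m$, into $N_k$ possibly empty blocks. Assume that:*

- *for $k<m$, each level-$k$ block is the union of $N_{k+1}/N_k$ blocks of level $k+1$;*
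- *at least half of the blocks at each level are nonempty;*
- *points in different level-$k$ blocks are more than $2^{-k}$ apart.*

*Then $\sum_{k=0}^m2^{-k}N_k^{1/d}\le8$.*

*Proof.* Put $a(B,r)=|B+[0,r]^d|^{1/d}$, and define
$$\Sigma_k=N_k^{1/d-1}\sum_{B\text{ of level }k}a(B,2^{-k}),\qquad \Sigma_{m+1}=0.$$
For nonempty $B$, Brunn–Minkowski gives
$$a(B,2^{-k})\ge a(B,2^{-k-1})+2^{-k-1}.$$
For $k<m$, let $B'$ range over the $q=N_{k+1}/N_k$ sub-blocks of $B$. The sets $B'+[0,2^{-k-1}]^d$ are disjoint, so
$$a(B,2^{-k-1})=\Big\{\sum_{B'}a(B',2^{-k-1})^d\Big\}^{1/d}\ge q^{1/d-1}\sum_{B'}a(B',2^{-k-1}).$$
At least $N_k/2$ blocks are nonempty. Summing over $B$ therefore gives
$$\Sigma_k\ge\Sigma_{k+1}+2^{-k-2}N_k^{1/d}\qquad(0\le k\le m).$$
Finally, the level-zero sets $B+[0,1]^d$ are disjoint subsets of $[0,2]^d$. Hence $\Sigma_0\le\{\sum_Ba(B,1)^d\}^{1/d}\le2$, and the result follows by summing over $k$. ∎

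#### A.1.2 Proof of part (a)

Let $G$ be the set of constraints at which (3) holds with constant $K$. Suppose that its outer measure $\ell$ is positive. Fix $m$, and put $S_m=\sum_{k\le m}b_k$.

*Step 1. We choose the number of cuts at each scale.* Put
$$x_k=\frac{\ell\,b_k}{8KS_m\omega_k},\qquad 0\le k\le m.$$
Since $1/u_k=b_k^{d-1}$,
$$\sum_{k\le m}x_kK\omega_k=\frac\ell8,\qquad 2^{-k}x_k^{1/d}=\Big(\frac{\ell}{8KS_m}\Big)^{1/d}b_k . \tag{6}$$
If $x_k\ge1$, let $n_k$ be the largest power of two not exceeding $x_k$. Otherwise let $n_k=0$. Put $N_k=\max(1,n_0,\dots,n_k)$ and $N=N_m$. Then $N_k\ge x_k/2$.

*Step 2. We cut the population into slabs.* Take a maximal subset of $G$ whose points are at least $\ell/(4N)$ apart. Intervals of length $\ell/(2N)$ around these points cover $G$, so there are at least $2N$ of them. Choose $t_0<\dots<t_N$ among them, and write $\lambda_i=\lambda_{t_i}$. The slabs
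$$E_i=\{h\in\mathcal H:\delta_R(h)\ne0,\ \lambda_i<\rho(h)<\lambda_{i-1}\},\qquad 1\le i\le N,$$
are disjoint and satisfy $\mu(E_i)=t_i-t_{i-1}\ge\ell/(4N)$.

*Step 3. We delete neighborhoods of the cuts.* For each $k$ with $n_k\ge1$, delete the $n_k$ sets
$$\{\Delta_{t_j}\le2^{-k}\},\qquad j=0,\ N/n_k,\ \dots,\ (n_k-1)N/n_k .$$
By (3) and (6), the deleted $\mu$-mass is at most $\ell/8$. So at least $N/2$ slabs retain positive mass. Choose one undeleted point $h_i$ from each such slab.

At level $k$, group these points by splitting $\{1,\dots,N\}$ into $N_k$ consecutive runs of equal length. The resulting blocks are nested, and at least half of them are nonempty.

*Step 4. The blocks are separated.* Let $h_i$ and $h_{i'}$, with $i<i'$, lie in different level-$k$ blocks. Then $N_k=n_l$ for some $l\le k$, and some multiple $j$ of $N/n_l$ satisfies $i\le j<i'$. Therefore
$$\lambda_0>\rho(h_i)>\lambda_j>\rho(h_{i'}).$$
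Recall that $g_\tau=\delta_R(\rho-\lambda_\tau)$. If $\delta_R$ has the same sign at the two points, then $g_{t_j}$ has strictly opposite signs there. Otherwise $g_{t_0}$ does. The $2^{-l}$-neighborhoods of both cuts were deleted, so $\|h_i-h_{i'}\|>2^{-l}\ge2^{-k}$.

Lemma 7 and (6) now give
$$8\ge\sum_{k\le m}2^{-k}(x_k/2)^{1/d}=\Big(\frac{\ell}{16KS_m}\Big)^{1/d}S_m .$$
Hence $\ell\le2^{3d+4}KS_m^{1-d}$. Let $m\to\infty$. If $S=\infty$, take the union of the resulting null sets over integers $K$. ∎

We note for later use that the proof needs only the weaker hypothesis $\mu(\Delta_\tau\le r)\le K\omega(r)$.

#### A.1.3 Proof of part (b)

**Lemma 8.** *Let $\omega$ be admissible. There are a compact set $\mathcal C\subset[0,1]^d$, a probability measure $\nu$ on $\mathcal C$ with density at most $2^d$, and a continuous $F:\mathcal C\to[0,1]$ that is uniformly distributed under $\nu$, with the following property. For $u\in[0,1]$, let $\Delta^u(h)$ be the distance from $h$ to*
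$$\{h'\in\mathcal C:(F(h)-u)(F(h')-u)\le0\}.$$
*Then $\nu(\Delta^u\le r)\le d\,2^{5d}S^{d-1}\omega(r)$ for all $u$ and all $r>0$.*

*Proof. Step 1. The construction.* Put $y_k=2^kb_k/(8S)$ and
$$\gamma_j=\tfrac12\,4^{-j}+\sum_{k\ge0:\ y_k\ge2^j}2^{1-k},\qquad j\ge1 .$$
Exchanging the sums gives
$$\sum_{j\ge1}2^{j-1}\gamma_j\le\tfrac14+\sum_k2^{1-k}y_k=\tfrac12 .$$
Starting with $[0,1]$, at step $j$ remove an open middle interval of length $\gamma_j$ from each of the $2^{j-1}$ current intervals. The remaining Cantor set has measure at least $1/2$. Let $\mathcal C$ be its $d$-th power, and let $\nu$ be normalized Lebesgue measure on $\mathcal C$. Each marginal of $\nu$ has density at most $2$ and gives mass $2^{-j}$ to each level-$j$ interval.

A level-$j$ *cell* is a product of level-$j$ intervals. Number the children of every cell by $0,\dots,2^d-1$. Let $z_j(h)$ be the number of the level-$j$ cell containing $h$, and define
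$$F(h)=\sum_{j\ge1}z_j(h)\,2^{-jd}.$$
This function is continuous and uniformly distributed. It maps the points of $\mathcal C$ in each level-$j$ cell into that cell's own interval $[i2^{-jd},(i+1)2^{-jd}]$. Call a cell *active* if its interval contains $u$. There are at most two active cells at each level.

*Step 2. We match a level to the radius.* The claim is trivial for $r\ge1$. Otherwise choose $k$ with $2^{-k}\le r<2^{1-k}$, and let $j\ge0$ be the least integer with $2^{j+1}>y_k$. For $1\le i\le j$ we have $\gamma_i\ge2^{1-k}>r$. So distinct level-$j$ cells are more than $r$ apart. Moreover,
$$r\,2^{-j(d-1)}\le2^{1-k}(2/y_k)^{d-1}=2(16S)^{d-1}\omega_k\le2(16S)^{d-1}\omega(r). \tag{7}$$

*Step 3. We bound the mass near the cut.* Suppose that $F(h)\ne u$ and $\Delta^u(h)\le r$. By compactness, the distance is attained at some $h'$. The two points share a level-$j$ cell, and that cell is active.

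Let $i>j$ be the first level at which the cell $B$ containing $h$ is inactive. Then $h'\notin B$. So some coordinate of $h$ is within $r$ of an endpoint of the corresponding side of $B$. Such points of $B$ have mass at most $4dr\,2^{-i(d-1)}$.

At most $2^{d+1}$ cells of level $i$ have an active parent. Since $d\ge2$,
$$\nu(\Delta^u\le r)\le d\,2^{d+3}\,r\sum_{i>j}2^{-i(d-1)}\le d\,2^{d+3}\,r\,2^{-j(d-1)}.$$
Now apply (7). ∎

Let $\psi:[0,1]\to[0,1]$ be the quantile function of the density $6x(1-x)$. It is an increasing homeomorphism, and $\psi(F)$ has a continuous density.

Take $\mathcal H=\mathcal C$, $H\sim\nu$ and $p=1/2$. Under treatment $-1$, let $Y=R=0$. Under treatment $1$, let $R=1$ and $Y=\{1+\psi(F(H))\}/2$. Assumption 1 holds, $(\tau_{\min},\tau_{\max})=(0,1)$, and $g_\tau$ has the sign of $F-(1-\tau)$. Lemma 8 gives part (b). ∎

### A.2 Proofs of Proposition 3 and Remark 6

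*Proof of Proposition 3.* Let $O$ be the open set and $f$ the density. Since $\mathcal H$ is closed, $O\subset\mathcal H$. Suppose that $\omega(r_i)/r_i\to0$ along a sequence $r_i\to0$.

Take $\tau$ in the interval, a compact set $B\subset O$ and a coordinate vector $e$. For large $i$, (3) gives
$$\int_B|D_\tau(h+r_ie)-D_\tau(h)|\,dh\le\frac{K\omega(r_i)}{\min_Bf}=o(r_i).$$
Thus the distributional gradient of $D_\tau$ vanishes on $O$. So $D_\tau$ is almost everywhere equal to $0$ or to $1$ on each of the countably many components $O_j$ of $O$.

The function $\tau\mapsto\int_{O_j}D_\tau\,d\mu$ therefore takes at most two values. It is continuous, because $\int|D_\tau-D_{\tau'}|\,d\mu=|\tau-\tau'|$. Hence it is constant for each $j$. Then $D_\tau$ does not depend on $\tau$, which contradicts $\mathcal R(D_\tau)=\tau$. ∎

*Proof of Remark 6.* The density of $\rho$ is locally bounded, so $\mu(|\rho-\lambda_\tau|\le x)\le Lx$ for $x\le1$, with $L$ depending on $\tau$. Since $|g_\tau|\,dP=|\rho-\lambda_\tau|\,d\mu$, the weighted bound implies
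$$\mu(\Delta_\tau\le r)\le Lx+Kr^{\alpha d}/x .$$
Take $x=r^{\alpha d/2}$. If $\alpha\ge2$, the note ending Section A.1.2 shows that this can hold only on a null set of constraints.

Conversely, use the model of Section A.1.3 with $\omega(r)=\min(r^{\gamma d},1)$ and $\gamma<1$. Let $\tau$ range over a compact subinterval of $(0,1)$. A point with $\Delta_\tau\le r<1$ lies in an active level-$j$ cell, so $|g_\tau|=O(2^{-jd})$ there. By (7), the weighted mass is
$$O\big(r^{\gamma d+(\gamma d-1)d/(d-1)}\big),$$
and this exponent tends to $2d$ as $\gamma\uparrow1$. ∎

### A.3 Proof of Corollary 5

For part (a), $U_J\asymp2^{Jd(1-\alpha)}$. The two terms of (5) balance at $2^{Jd}\asymp n^{1/(1+\alpha)}$.

For the other parts, let $j_n=\lfloor(\log_2n)/(4d)\rfloor$. If $J\le j_n$, the second term in (5) is at least $n^{-1/4}$. If $J>j_n$, the sum of the two terms is at least $2(U_J/n)^{1/2}$. Hence
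$$\epsilon_n\ge\min\{n^{-1/4},\ 2(U_{j_n}/n)^{1/2}\}. \tag{8}$$
Since $u_k^{1/d}b_k^{(d-1)/d}=1$, Hölder's inequality gives
$$(j/2)^d\le U_j\Big(\sum_{j/2<k\le j}b_k\Big)^{d-1}. \tag{9}$$
For an admissible profile, the last sum tends to zero. Thus $U_j/j^d\to\infty$, and (8) proves part (b).

Suppose that the rate in part (c) holds with $\beta\le d-1$. Then (8), applied with $n=2^{4dj}$, gives $U_j=O(j^d(\log j)^{d-1})$. By (9) with $j=2^i$, the sum of $b_k$ over $2^{i-1}<k\le2^i$ is at least a constant times $1/i$ for large $i$. So $S=\infty$, and the profile is not admissible.

If $\beta>d-1$, take
$$\omega(r)=r^d\{\log(1/r)\}^{d-1}\{\log\log(1/r)\}^\beta$$
for $r$ below a sufficiently small threshold, and $\omega=1$ otherwise. For large $k$,
$$b_k\asymp k^{-1}(\log k)^{-\beta/(d-1)},$$
which is summable. Also $U_J\asymp J^d(\log J)^\beta$. Choosing $2^{Jd}\asymp\{n(\log n)^d(\log\log n)^\beta\}^{1/2}$ in (5) gives the stated rate. ∎

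### A.4 Proof of Theorem 4

#### A.4.1 Stochastic error

Fix $J$, and put $v=2^{-Jd}$. Write $P(Q)$ for $P(H\in Q)$. The next lemma charges each leaf for all of its ancestors, which avoids the logarithm that a union bound over levels would cost.

**Lemma 9.** *There is a random variable $\xi\ge0$ with $E\xi\le15/(nv)$ such that, for every tree $\mathcal T$ of depth at most $J$ and every rule $D$ on that tree,*
$$c_1\max\big\{|\widehat{\mathcal V}(D)-\mathcal V(D)|,\ |\widehat{\mathcal R}(D)-\mathcal R(D)|\big\}\le2v\,\widehat{\operatorname{cost}}(\mathcal T)+\xi .$$

*Proof.* All cubes in this proof have level at most $J$. Put
$$\Lambda=\frac1{nv^2},\qquad\pi(Q)=\frac{P(Q)}{|Q|^2},\qquad\Pi(Q)=\Lambda+\sum_{Q'\supseteq Q}\pi(Q').$$
For $X\in\{Y,R\}$ and $a\in\{-1,1\}$, let
$$Z_Q^{X,a}=(\mathbb P_n-P)\big[c_1X\,\mathbb I(H\in Q,A=a)/p(A|H)\big].$$
The variable in brackets lies in $[0,1]$ and has mean at most $P(Q)$. Since $|Q|\ge v$,
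$$E(Z_Q^{X,a})^4\le\frac{3P(Q)^2}{n^2}+\frac{P(Q)}{n^3}\le\frac{3|Q|^4\pi(Q)\Pi(Q)}{n^2}.$$
Using $(|z|-t)_+\le z^4/t^3$ for $t>0$, we obtain
$$E\big(|Z_Q^{X,a}|-v|Q|\Pi(Q)\big)_+\le\frac{3}{n^2v^3}\,|Q|\,\frac{\pi(Q)}{\Pi(Q)^2}.$$

Along the chain of cubes containing any point $x$, the ratios are bounded by a telescoping sum:
$$\sum_{Q\ni x}\frac{\pi(Q)}{\Pi(Q)^2}\le\sum_{Q\ni x}\Big\{\frac1{\Pi(Q)-\pi(Q)}-\frac1{\Pi(Q)}\Big\}\le\frac1\Lambda .$$
Integrating over $x\in[0,1]^d$ gives $\sum_Q|Q|\pi(Q)/\Pi(Q)^2\le1/\Lambda$. Hence
$$\xi_1=\sum_{X,a,Q}\big(|Z_Q^{X,a}|-v|Q|\Pi(Q)\big)_+\qquad\text{satisfies}\qquad E\xi_1\le\frac{12}{nv}.$$

For a tree rule, each of the two errors multiplied by $c_1$ is a sum of one term $Z_Q^{X,a}$ per leaf. Also,
$$\sum_{\text{leaves }Q}|Q|\Pi(Q)=\Lambda+\operatorname{cost}(\mathcal T).$$
So the left side in the lemma is at most $v\Lambda+v\operatorname{cost}(\mathcal T)+\xi_1$.

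Finally, $\operatorname{cost}(\mathcal T)\le2\,\widehat{\operatorname{cost}}(\mathcal T)+\xi_2$, where
$$\xi_2=\sum_Q\frac{\{P(Q)-2\mathbb P_n(Q)\}_+}{|Q|}.$$
For $P(Q)>0$, the numerator is at most $\{P(Q)-\mathbb P_n(Q)\}^2/P(Q)$, whose mean is at most $1/n$. Thus
$$E\xi_2\le\sum_{k\le J}\frac{4^{kd}}{n}\le\frac2{nv^2}.$$
Take $\xi=v\Lambda+\xi_1+v\xi_2$. ∎

#### A.4.2 The upper bound in part (a)

Applying (2) to $D=D_{\tau-\delta_0}$ gives $\lambda_\tau\le1/\delta_0=\kappa-1$. Put
$$\Phi(D)=\mathcal V(D)-\kappa\{\mathcal R(D)-\tau\}_+ .$$
By (2), $\Phi(D_\tau)-\Phi(D)$ is at least $\{\mathcal R(D)-\tau\}_+$. It is also at least $\mathcal V(D_\tau)-\mathcal V(D)$. Therefore
$$\mathcal L(D)\le2\{\Phi(D_\tau)-\Phi(D)\}.$$

Call a cube *mixed* if $g_\tau$ takes each sign on it with positive probability. By (3), the mixed cubes of level $k$ have total probability at most $K\omega_k$. Form $\mathcal T^\circ$ by splitting mixed cubes down to level $J$. Then
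$$\operatorname{cost}(\mathcal T^\circ)\le1+\sum_{k=1}^J2^{kd}K\omega_{k-1}\le(1+2^dK)U_J .$$
Some rule $D^\circ$ on this tree agrees almost surely with $D_\tau$ outside the mixed cubes of level $J$. Hence
$$\Phi(D_\tau)-\Phi(D^\circ)\le(1+\kappa)K\omega_J\le(1+\kappa)KvU_J .$$

Lemma 9 and the maximization in (4) give
$$\Phi(D^\circ)-\Phi(\widehat D_J)\le\frac{2(1+\kappa)}{c_1}\big\{2v\,\widehat{\operatorname{cost}}(\mathcal T^\circ)+\xi\big\}.$$
Taking expectations, we conclude that for every $J$ and $n$,
$$E\,\mathcal L(\widehat D_J)\le C\Big\{\frac{2^{Jd}}n+\frac{U_J}{2^{Jd}}\Big\}. \tag{10}$$
∎

#### A.4.3 Proof of part (b)

The list defining $\widetilde D$ contains at most $2n$ rules. Condition on the first half of the sample. By Hoeffding's inequality, with probability at least $1-1/n$, the estimates of value and risk on the second half are within $e_n$ of the truth for all listed rules. By linearity, the same holds for their convex combinations. We work on this event.

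As $n\to\infty$, $\omega_{J_0}\to0$. Approximating $D_{\tau-\delta_0}$ on the cubes of level $J_0$ therefore gives, for large $n$, a listed rule $D_0$ with
$$\mathcal R(D_0)\le\tau-\delta_0+K\omega_{J_0}\le\tau-\delta_0/2 .$$

Let $J$ minimize (5). Since $\epsilon_n\le2$, we have $J\le\log_2n$, so $\widehat D_J$ is listed. Put
$$w=\min\{1,\ 2(\mathcal L(\widehat D_J)+2e_n)/\delta_0\}.$$
Once $2e_n\le\delta_0/2$, the rule $(1-w)\widehat D_J+wD_0$ has risk at most $\tau-2e_n$, so it is empirically feasible. Its value is at least $\mathcal V(\widehat D_J)-w$. It follows that
$$\mathcal R(\widetilde D)\le\tau,\qquad\mathcal L(\widetilde D)\le\mathcal L(\widehat D_J)+w+2e_n .$$

Off the event, $\mathcal L(\widetilde D)\le2$. Applying (10) with $\lfloor n/2\rfloor$ observations gives $E\mathcal L(\widetilde D)\le C(\epsilon_n+e_n)$. Corollary 5(b) shows that $e_n=o(\epsilon_n)$. ∎

#### A.4.4 The lower bound in part (a)

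The hard models have two parts. One is a copy of the set in Lemma 8, which the boundary sweeps through as the constraint ranges over $W$. The other consists of separated cubes of many sizes, on which the optimal treatment must be learned.

*Step 1. We choose the scales.* Let $J$ be the largest integer with $4^{Jd}\le nU_J$. It exists because $1\le U_J\le2^{Jd+1}$, and it tends to infinity with $n$. Evaluating (5) at $J+1$ gives
$$\epsilon_n\le\frac{2^{(J+1)d+1}}{n}\le2^{d+1}(U_J/n)^{1/2}. \tag{11}$$

Put $w_k=\omega_k-\omega_{k+1}$ for $k<J$, and $w_J=\omega_J$. Then $\sum_{i=k}^Jw_i=\omega_k$, and
$$U:=\sum_{k\le J}2^{kd}w_k=U_J-2^{-d}(U_J-1)\in[U_J/2,\ U_J].$$
Admissibility implies $u_k\to\infty$, so $U\to\infty$. Define
$$z_k=2^{kd}w_k/U,\qquad M_k=\lfloor z_k2^{(k-3)d}\rfloor,\qquad\mathcal K=\{3\le k\le J:M_k\ge1\}.$$
The $z_k$ sum to one. We always have $z_k\le2^{kd}/U$, and $z_k<2^{(3-k)d}$ when $M_k=0$. For large $n$, therefore,
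$$\sum_{k\notin\mathcal K}z_k\le\frac{2^{3d+1}}U+\sum_{k\ge4}2^{(3-k)d}\le\frac12 . \tag{12}$$

*Step 2. We construct the features.* For each $k\in\mathcal K$, take $M_k$ dyadic cubes of side $2^{2-k}$. Their total volume is at most $2^{-d}$. Placing the largest first, we can fit them in $[1/2,1]^d$ with disjoint interiors. In each one, keep the closed concentric cube of half the side, and call it a *core of type $k$*.

Let $\theta=\frac12\min(\tau-\delta_0,\ 1-\tau-\delta_0)$. Give each core of type $k$ the uniformly spread mass
$$q_k=\theta w_k/M_k\le2^{3d+1}U_J\,4^{-kd}.$$
The inequality uses $M_k\ge z_k2^{(k-3)d}/2$. The cores have total mass at most $\theta$.

Apply Lemma 8 to the profile that equals $\omega(r/4)$ for $r<1$ and equals $1$ otherwise. This profile is admissible, and its series is at most $17S$. Scale the resulting set by $1/4$, so that it lies in $[0,1/4]^d$, and carry $\nu$ and $F$ along. Give it the remaining mass. Let $\mathcal H$ be the union of this set and the cores.

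*Step 3. We construct the outcomes.* Put
$$s_k=2^{(k-2)d}/(nU_J)^{1/2},$$
which is at most $1$ by the choice of $J$. Attach a bit $\sigma_B\in\{0,1\}$ to each core $B$. On a core, let $x(h)$ be the first coordinate rescaled to $[0,1]$. Set
$$(\delta_R,\rho)=\begin{cases}\big(1,\ \{3+\psi(F(h))\}/12\big)&\text{on the scaled Cantor set},\\[2pt] \big(s_k,\ \{1+4\sigma_B+\psi(x(h))\}/12\big)&\text{on a core }B\text{ of type }k.\end{cases}$$
Let $p=1/2$ and $R=\delta_R(H)\mathbb I(A=1)$. Given $(H,A)$, let $Y$ be Bernoulli with mean
$$\tfrac14+\rho(H)\delta_R(H)\mathbb I(A=1)\in[\tfrac14,\tfrac34].$$
Neither the law of $H$ nor $m_R$ depends on the bits.

*Step 4. Every model belongs to $\mathcal P(\omega,K)$.* The law of $\rho$ is a finite mixture of continuous densities, so Assumption 1 holds. We have
$$\tau_{\min}=0,\qquad\Gamma(1/3)\le\theta,\qquad\Gamma(1/4)\ge1-\theta .$$
Thus every $\tau'\in W$ lies in $(\tau_{\min},\tau_{\max})$ and has $\lambda_{\tau'}\in(1/4,1/3)$. On a core $B$ of type $k$, it follows that
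$$D_{\tau'}=\sigma_B,\qquad|g_{\tau'}|\ge s_k/12 . \tag{13}$$
On the Cantor set, $g_{\tau'}$ has the sign of $F-u$ for some $u$.

Let $r<1/4$. The cores are at distance at least $1/4$ from the Cantor set. By Lemma 8, that set contributes at most $d\,2^{5d}(17S)^{d-1}\omega(r)$ to $P(\Delta_{\tau'}\le r)$.

A core of type $k$ is more than $2^{-k}$ away from the rest of $\mathcal H$, so it contributes only if $2^{-k}<r$. Since $\sum_{i\ge k}w_i=\omega_k$, all such cores together have mass at most $\omega(r)$.

For $r\ge1/4$, condition (3) holds as soon as $K\ge1/\omega_2$, and $1/\omega_2=4^db_2^{d-1}\le4^dS^{d-1}$. Hence (3) holds throughout $W$ when $K\ge C_dS^{d-1}$.

*Step 5. We apply Assouad's argument.* Changing one bit of type $k$ changes the Bernoulli mean by $s_k/3$ on an event of probability $q_k/2$. The Kullback–Leibler divergence between Bernoulli laws with means $t,t'\in[1/4,3/4]$ is at most $\frac{16}{3}(t-t')^2$. So the divergence between the two samples is at most
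$$nq_ks_k^2/2\le2^{-d}\le1/4 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For any estimator $\widehat D$, let $\bar D_B\in[0,1]$ be its average over the core $B$. If $\sigma$ and $\sigma'$ differ only in that $\sigma_B=0$ and $\sigma'_B=1$, then
$$E_\sigma\bar D_B+E_{\sigma'}(1-\bar D_B)\ge1/2 .$$
Under independent uniform bits, therefore, $E|\bar D_B-\sigma_B|\ge1/4$.

Since $\lambda_\tau<1$, identity (2) gives $\mathcal L(D)\ge E[|g_\tau|\,|D-D_\tau|]$ for every rule $D$. Using (13) and then (12), the error of $\widehat D$ averaged over the bits is at least
$$\frac1{48}\sum_{k\in\mathcal K}M_kq_ks_k=\frac{\theta\,4^{-d}\,U}{48\,(nU_J)^{1/2}}\sum_{k\in\mathcal K}z_k\ \ge\ \frac{\theta\,4^{-d}}{192}\Big(\frac{U_J}n\Big)^{1/2}.$$
Together with (11), this completes the proof. ∎
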